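# A Short Complexity Proof for Non-convex Optimization with Inexact Hessian Matrix, Gradient, and Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Hsieh and Tao bounded the number of iterations that stochastic trust-region (STR) and stochastic adaptive cubic regularization (SARC) methods need to reach an approximate second-order point when the function value, gradient and Hessian are all subsampled. We derive these bounds from one inequality shared by the two methods. It compares the trial step with a steepest-descent or negative-curvature step of the same length, and it uses only Taylor's theorem. The original statements leave some hypotheses to their proofs. We make these explicit and show by examples that the bounds fail without them.

## I. Introduction

The subject of this paper is the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

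where the $f_i$ are smooth and may be non-convex. Trust-region and cubic regularization methods escape saddle points of (1), but each exact evaluation costs a pass over all $n$ terms.

Liu *et al.* [1] therefore subsample the Hessian, the gradient and the function value. Let $\epsilon_{\nabla f},\epsilon_H$ be the target accuracies and $\epsilon_g,\epsilon_B$ the gradient and Hessian tolerances. Write

$$a=\epsilon_{\nabla f}-\epsilon_g,\qquad b=\epsilon_H-\epsilon_B .$$

Their iteration bounds are:

- **STR:** $\mathcal O(\max\{a^{-2}b^{-1},b^{-3}\})$.
- **SARC:** $\mathcal O(\max\{a^{-2},b^{-3}\})$, and $\mathcal O(\max\{a^{-3/2},b^{-3}\})$ with more accurate subproblem solutions.

The proofs in [1] treat the two methods separately, through seven lemmas. Our contributions are as follows.

- We prove one lemma that serves both methods. It bounds the predicted decrease and the model error at the same length $t=\|s_k\|$, so a rejected step gives a polynomial inequality in $t$. The lower bound on the radius and the upper bound on the cubic parameter are both read off from it.
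- We need no quoted Cauchy-decrease estimate and no upper bound on the length of a cubic step. We also drop the variance assumption, and need no gradient estimate for a separate function-value sample.
- We identify where the printed statements need correction. The sample size in [1] does not give the curvature accuracy that its proof uses, and the SARC bound loses a logarithm for arbitrary Cauchy-decrease steps. The counterexamples play no part in the proofs of the bounds.

Section II discusses earlier work, and Section III gives the assumptions and the lemma. Section IV states the theorems, Section V treats sampling, and Section VI gives the counterexamples. Section VII concludes. The proofs are in the appendices.

## II. Related Works

Trust-region methods are treated in [2]. Cubic regularization was analyzed by Nesterov and Polyak [3] and made adaptive by Cartis *et al.* [4], who obtained the second-order rates above for exact gradients and function values [5]. Xu *et al.* [6] allowed a fixed Hessian error, and Yao *et al.* [7] also allowed a gradient error. Gonçalves and Grapiglia [8] chose sample sizes deterministically. These three papers evaluate $f$ exactly. The algorithms studied here, including the corrected ratio and the shared sample, are those of [1].

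The closest work in aim is the concise analysis of Curtis *et al.* [9]. It uses exact data and a different radius update, and it does not cover cubic regularization. Like [6] and [8], it quotes the Cauchy bound and estimates the model error in terms of the radius. Toint [10] and Grapiglia *et al.* [11] unify trust regions and regularization through an abstract stepsize control. Rieussec and Bastin [12] treat general radius rules.

Several ingredients below are borrowed. Measuring the predicted decrease by the step length goes back at least to Powell [13]. The count of unsuccessful iterations is the standard one from [4], [5]. The estimate of the next gradient is from [3], [4]. Taking the Cauchy point itself for the slower cubic rate appears in [7], and building slow examples by Hermite interpolation follows [14]. Our simplification is to keep the penalty term inside the equal-length comparison, so that one calculation covers both methods and all three errors.

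## III. Preliminary

Norms are Euclidean or spectral, and $\mathbb I$ is an indicator. At iteration $k$:

- $h$ is the average of $f_i$ over a sample $\mathcal S_h$, and $e=h-f$;
- $g_k$ is the average of $\nabla f_i(x_k)$ over a sample $\mathcal S_g$;
- $B_k$ is the average of $\nabla^2f_i(x_k)$ over a sample $\mathcal S_B$.

As in [1], we take $\mathcal S_h=\mathcal S_g$ whenever $\|g_k\|\le\epsilon_{\nabla f}+\epsilon_g$.

Both methods approximately minimize $p_k(s)=m_k(s)+R_k(\|s\|)$, where

$$m_k(s)=h(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle .\tag{2}$$

For STR, $R_k(\tau)=0$ if $\tau\le\Delta_k$ and $R_k(\tau)=+\infty$ otherwise. For SARC, $R_k(\tau)=\sigma_k\tau^3/3$. The predicted decrease and the corrected ratio of a step $s_k$ are

$$D_k=p_k(0)-p_k(s_k),\qquad \hat\rho_k=\frac{h(x_k)-h(x_k+s_k)-2\epsilon_h\|s_k\|^2}{D_k}.\tag{3}$$

Fix $\eta\in(0,1)$ and put $\theta=1-\eta$. Iteration $k$ is *successful* if $\hat\rho_k\ge\eta$, and then $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

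**Assumption 1 (Smoothness).** The Hessian $\nabla^2f$ is $L_H$-Lipschitz, $\|\nabla^2f_i\|\le\kappa_H$ for all $i$, and $f\ge f_{\rm low}$.

**Assumption 2 (Approximation).** For a constant $v_0\in(0,1]$,

$$\|g_k-\nabla f(x_k)\|\le\epsilon_g,\quad \|B_k-\nabla^2f(x_k)\|\le v_0\epsilon_B,\quad |e(x_k)|,\,|e(x_k+s_k)|\le\epsilon_h\|s_k\|^2,\tag{4}$$

where

$$\epsilon_g\le\theta a/4,\qquad \epsilon_B\le\theta b/10,\qquad \epsilon_h\le v_0\epsilon_B.\tag{5}$$

The tolerances in [1, Lemmas 6 and 10] imply (5), except for the factor $v_0$, which is lost between Lemmas 4 and 6 of [1]. Such a factor is needed. For small $v_0$, the correction in (3) could otherwise exceed the whole decrease of a curvature step.

**Definition 1.** Let $\epsilon_{\nabla f},\epsilon_H\in(0,1]$. A point $x$ is *optimal* if $\|\nabla f(x)\|\le\epsilon_{\nabla f}$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

The other points form the sets

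$$\mathcal S_{\nabla f}=\{x:\|\nabla f(x)\|>\epsilon_{\nabla f}\},\qquad \mathcal S_H=\{x\notin\mathcal S_{\nabla f}:\lambda_{\min}(\nabla^2f(x))<-\epsilon_H\}.$$

If $x_k\in\mathcal S_H$, then $\|g_k\|\le\epsilon_{\nabla f}+\epsilon_g$, so the sample is shared and $g_k=\nabla h(x_k)$.

**Assumption 3 (Shared sample).** If $x_k\in\mathcal S_H$, then

$$e(x_k+s_k)-e(x_k)-\langle\nabla e(x_k),s_k\rangle\le2v_0\epsilon_B\|s_k\|^2.\tag{6}$$

This holds if $\|\nabla^2h-\nabla^2f\|\le4v_0\epsilon_B$ along the step. It replaces the condition $|\mathcal S_h|=\min\{n,\max\{H_1/\epsilon_g,H_2/\epsilon_B\}\}$ of [1], where $H_1^2,H_2^2$ bound the variances of $\nabla f_i,\nabla^2f_i$.

That condition is used in [1] only to assert $\|\nabla h-\nabla f\|\le\epsilon_g$ and $\|\nabla^2h-\nabla^2f\|\le\epsilon_B$. A variance bound does not give these inequalities, and Proposition 1 shows that the sample size alone does not give the theorem.

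**Assumption 4 (Step).** For all $\tau\ge0$,

$$D_k\ge q_k(\tau)-R_k(\tau),\qquad q_k(\tau)=\begin{cases}a\tau-\frac12\kappa_H\tau^2,&x_k\in\mathcal S_{\nabla f},\\[2pt] \frac12v_0b\,\tau^2,&x_k\in\mathcal S_H.\end{cases}\tag{7}$$

Lemma 2 verifies this for the steps used in [1]. Taking $\tau$ small gives $D_k>0$, so $s_k\neq0$ and, for STR, $\|s_k\|\le\Delta_k$.

Throughout, $T$ is any integer such that none of $x_0,\dots,x_{T-1}$ is optimal, and the assumptions are needed only for $k<T$. Of these iterations, $T_{\rm suc}$ are successful and $T_{\rm unsuc}$ are not. Note that $0<a,b\le1$. Hidden constants depend only on $f(x_0)-f_{\rm low}$, $L_H$, $\kappa_H$, $v_0$ and the parameters of the algorithm and solver.

The following lemma carries the analysis.

**Lemma 1.** *Let Assumptions 1–4 hold, and put $\mu=\frac92v_0\epsilon_B$.*

*(a) The sum of $D_k$ over successful iterations is at most $(f(x_0)-f_{\rm low})/\eta$.*

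*(b) If $\hat\rho_k\le\eta$, then $t=\|s_k\|$ satisfies*

$$\theta D_k+R_k(t)\le\mathbb I[x_k\in\mathcal S_{\nabla f}]\,\epsilon_gt+\mu t^2+\tfrac16L_Ht^3.\tag{8}$$

*Consequently,*

$$\tfrac12\theta a+\eta R_k(t)/t\le\tfrac12(1+\kappa_H)t+\tfrac16L_Ht^2\qquad\text{if }x_k\in\mathcal S_{\nabla f},\tag{9}$$

$$\tfrac1{20}\theta v_0b+\eta R_k(t)/t^2\le\tfrac16L_Ht\qquad\text{if }x_k\in\mathcal S_H.\tag{10}$$

## IV. Stochastic Second-Order Optimization for Non-convex Problems

### A. Stochastic trust-region method

**Algorithm 1 (STR [1]).** Given $x_0$, $0<r_1<1\le r_2$ and $0<\Delta_0\le\Delta_{\max}$, repeat for $k=0,1,\dots$:

1. Form $g_k$ and $B_k$, and compute $s_k$.
2. Form $h$, and obtain $x_{k+1}$ from the ratio (3).
3. Set $\Delta_{k+1}=\min\{\Delta_{\max},r_2\Delta_k\}$ if $\hat\rho_k>\eta$, and $\Delta_{k+1}=r_1\Delta_k$ otherwise.

**Theorem 1.** *Let Assumptions 1–4 hold for Algorithm 1, and put*

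$$c=\frac{\theta v_0}{1+\kappa_H+4L_H},\qquad \Delta_{\min}=\min\{\Delta_0,r_1c\}\min\{a,b\}.$$

*Then*

$$T_{\rm suc}\le\frac{2(f(x_0)-f_{\rm low})}{\eta v_0\,b\,\Delta_{\min}^2},\qquad T_{\rm unsuc}\le\frac{\log(\Delta_{\max}/\Delta_{\min})+T_{\rm suc}\log r_2}{-\log r_1}.$$

*Hence an optimal point is reached within $\mathcal O(\max\{a^{-2}b^{-1},b^{-3}\})$ iterations.*

This is [1, Theorem 1], with the sign of the $\log r_2$ term corrected. No relation between $a$ and $b$ is required.

### B. Stochastic adaptive regularization using cubics

**Algorithm 2 (SARC [1]).** Given $x_0$, $0<r_1<1<r_2$ and $\sigma_0\ge\sigma_{\min}>0$, proceed as in Algorithm 1 with step 3 replaced by:

3. Set $\sigma_{k+1}=\max\{\sigma_{\min},r_1\sigma_k\}$ if $\hat\rho_k>\eta$, and $\sigma_{k+1}=r_2\sigma_k$ otherwise.

The listing in [1] prints the correction in (3) as $2\epsilon_h/\sigma_k^2$. We follow the analysis in [1], which uses (3) and $r_2>1$. The additional solver conditions of [1] are

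$$-\langle g_k,s_k\rangle=\langle s_k,B_ks_k\rangle+\sigma_k\|s_k\|^3\ge0,\tag{11}$$

$$\|\nabla p_k(s_k)\|\le\kappa_p\min\{1,\|s_k\|\}\|g_k\|,\qquad \kappa_p<1.\tag{12}$$

Substituting (11) into $D_k$ gives $D_k=-\frac12\langle g_k,s_k\rangle+\frac16\sigma_k\|s_k\|^3\ge\frac16\sigma_k\|s_k\|^3$.

**Theorem 2.** *Let Assumptions 1–4 hold for Algorithm 2.*

*(i) If $D_k\ge\frac12a\|s_k\|$ whenever $x_k\in\mathcal S_{\nabla f}$, then $T=\mathcal O(\max\{a^{-2},b^{-3}\})$. This covers the Cauchy point and the step specified in [1, Lemma 7].*

*(ii) Without that condition, $T=\mathcal O(a^{-2}\log(2/a)+b^{-3})$.*

*(iii) If (11) and (12) always hold, then $T=\mathcal O(\max\{a^{-3/2},b^{-3}\})$ in each of the following settings:*

- *(A) $\epsilon_B=\theta b/36\le a$, as required in [1, Lemmas 8 and 10];*
- *(B) $\epsilon_g\le a^{4/3}$ and $\epsilon_B\le a^{2/3}$.*

Parts (i) and (iii)(A) are the two bounds of [1, Theorem 2]. Setting (A) forces $b=\mathcal O(a)$, so the term $a^{-3/2}$ never dominates there. We add setting (B) because it allows $b=\sqrt a$.

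**Lemma 2.** *Under Assumptions 1 and 2, condition (7) holds for a global minimizer of $p_k$, and for the following steps used in [1].*

*(a) On $\mathcal S_{\nabla f}$: any step at least as good as the Cauchy point, which minimizes $p_k$ along $-g_k$.*

*(b) On $\mathcal S_H$: any $s_k\ne0$ with $\langle s_k,\nabla^2f(x_k)s_k\rangle\le-v_0\epsilon_H\|s_k\|^2$, provided that $\langle g_k,s_k\rangle\le0$ and $\|s_k\|=\Delta_k$ for STR, or that (11) holds for SARC.*

*(c) On $\mathcal S_{\nabla f}$, for SARC: the step $s_k=-2g_k/\big(\|B_k\|+\sqrt{\|B_k\|^2+4\sigma_k\|g_k\|}\big)$ of [1, Lemma 7]. This step and the Cauchy point also satisfy $D_k\ge\frac12a\|s_k\|$.*

## V. Sub-sampling for Finite-Sum Minimization

### A. Randomized sub-sampling

Sample sizes for the gradient and Hessian bounds in (4) are given in [7, Lemma 6]. Condition (6) is scalar, so its sample size does not depend on $d$.

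**Lemma 3.** *Fix $x_k$ and $s_k$. A uniform sample of size at least $\kappa_H^2\log(1/\delta_0)/(8v_0^2\epsilon_B^2)$ satisfies (6) with probability at least $1-\delta_0$.*

A union bound over the two signs covers STR steps $\pm\Delta_ku$ whose direction $u$ is computed independently of $\mathcal S_g$.

There is an alternative that works for any solver. Suppose every $\nabla^2f_i$ is $L_H$-Lipschitz, and take $\mathcal S_B=\mathcal S_g$ whenever the sample is shared. On $\mathcal S_H$, the model $m_k$ is then the Taylor polynomial of $h$, so $h(x_k+s_k)-m_k(s_k)\le L_H\|s_k\|^3/6$. This is all that the proof of Lemma 1 needs there, and Assumption 3 can be dropped.

### B. Probabilistic convergence analysis

Let $N$ be an integer bound on $T$ from either theorem. Suppose the accuracy conditions fail with probability at most $\delta/(N+1)$ at each iteration. By a union bound, one of $x_0,\dots,x_N$ is optimal with probability at least $1-\delta$.

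## VI. Counterexamples

The examples satisfy all the smoothness, boundedness and variance assumptions of [1] with uniform constants. They allow any prescribed sample size.

**Proposition 1.** *If Assumption 3 is replaced by the sample-size condition of [1], then no bound on $T$ in terms of the constants and tolerances holds for Algorithm 1, even with exact subproblem solutions.*

The proof of [1, Theorem 2] bounds $\sigma_k$ by a constant on $\mathcal S_H$. However, $\sigma_k$ may have grown earlier, on $\mathcal S_{\nabla f}$. This can cost a logarithm.

**Proposition 2.** *Take $\epsilon_g=\theta a/220$, as in [1]. There are two families of runs of Algorithm 2, with $a\to0$, that satisfy Assumptions 1–4 and achieve Cauchy decrease at every step.*

*(a) In the first, $\epsilon_h=\epsilon_B=\theta b/36$, $b\asymp a^{2/3}$ and $T=\Omega(a^{-2}\log(1/a))$.*

*(b) In the second, $\epsilon_h=\epsilon_B=o(a)$, $b\asymp\sqrt a$, every step minimizes $p_k$ globally, and $T=\Omega(a^{-3/2}\log(1/a))$.*

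Thus the logarithm in Theorem 2(ii) cannot be removed, and the equality in setting (A) cannot be relaxed to an upper bound.

## VII. Conclusion

Comparing the trial step with a reference step of the same length reduces the analysis of STR and SARC to one inequality. It gives the bounds of [1] for the steps and accuracies used there, once $v_0$ is restored. The examples show why those conditions belong in the statements.

## Appendix A. Proofs

### A. Proof for stochastic trust-region

**Proof of Theorem 1.** The radius shrinks only if $\hat\rho_k\le\eta$. In that case Lemma 1(b) applies with $R_k(t)=0$. On $\mathcal S_H$, (10) gives $t\ge cb$. On $\mathcal S_{\nabla f}$, either $t>1$ or (9) gives $\theta a\le(1+\kappa_H+L_H)t$, so $t\ge ca$. Since $\Delta_k\ge t$, induction yields $\Delta_k\ge\Delta_{\min}$ for all $k\le T$.

Now take $\tau=\Delta_{\min}$ in (7). Because $a\ge(1+\kappa_H)\Delta_{\min}$, both cases give $D_k\ge\frac12v_0b\Delta_{\min}^2$. Lemma 1(a) then bounds $T_{\rm suc}$. Finally,

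$$\Delta_{\min}\le\Delta_T\le\Delta_{\max}\,r_2^{T_{\rm suc}}r_1^{T_{\rm unsuc}}$$

bounds $T_{\rm unsuc}$. ∎

### B. Proof for stochastic ARC

**Proof of Theorem 2.** Call $k$ a *large failure* if $\hat\rho_k\le\eta$ and $\sigma_k\ge L_H/\eta$. Only a large failure can raise the parameter to a value above the constant $\sigma_*=\max\{\sigma_0,r_2L_H/\eta\}$.

Inequality (10) excludes large failures on $\mathcal S_H$. At a large failure on $\mathcal S_{\nabla f}$, (9) and (8) give

$$\tfrac12\theta a+\tfrac16\eta\sigma_kt^2\le\tfrac12(1+\kappa_H)t,\qquad \theta D_k+\tfrac16\sigma_kt^3\le\epsilon_gt+\mu t^2.\tag{13}$$

By the arithmetic–geometric mean inequality, the first of these forces $\sigma_k\le(1+\kappa_H)^2/(\theta\eta a)$. Hence $\bar\sigma:=\max_{k\le T}\sigma_k=\mathcal O(1/a)$. From $\sigma_0r_1^{T_{\rm suc}}r_2^{T_{\rm unsuc}}\le\bar\sigma$ we get $T=\mathcal O(T_{\rm suc}+\log(2/a))$, so it remains to count successes.

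In (7), take $\tau=a/(\kappa_H+\sqrt{a\bar\sigma})$ on $\mathcal S_{\nabla f}$ and $\tau=v_0b/\sigma_k$ on $\mathcal S_H$. This gives

$$D_k\ge\frac{a\tau}6=\Omega(a^2)\ \text{ on }\mathcal S_{\nabla f},\qquad D_k\ge\frac{(v_0b)^3}{6\sigma_k^2}\ \text{ on }\mathcal S_H.\tag{14}$$

*(i)* The second inequality in (13) now gives $\frac14\theta a+\frac16\sigma_kt^2\le\mu t$, so $\sigma_k\le6\mu^2/(\theta a)$. Thus $\bar\sigma=\mathcal O(1+b^2/a)$. By (14), $D_k=\Omega(\min\{a^2,b^3\})$ for every $k$, and Lemma 1(a) gives the bound.

*(ii)* By (14) and Lemma 1(a), there are $\mathcal O(a^{-2})$ successes on $\mathcal S_{\nabla f}$, and $\mathcal O(b^{-3})$ successes on $\mathcal S_H$ with $\sigma_k\le\sigma_*$.

On $\mathcal S_H$ we have $\sigma_{k+1}\le\max\{\sigma_*,r_1\sigma_k\}$. Each maximal run of iterations in $\mathcal S_H$ therefore contains $\mathcal O(\log(2/a))$ iterations with $\sigma_k>\sigma_*$. Every such run, except possibly the first, follows a success on $\mathcal S_{\nabla f}$. So there are $\mathcal O(a^{-2})$ runs, which proves (ii).

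*(iii)(A)* Here $b\le36a/\theta$, so $a^{-2}\log(2/a)=\mathcal O(b^{-3})$. Apply (ii).

*(iii)(B)* At a large failure, (13) gives

$$\theta D_k\le\Big(\epsilon_gt-\frac{\sigma_kt^3}{12}\Big)+\Big(\mu t^2-\frac{\sigma_kt^3}{12}\Big)\le\sqrt{\frac{12\epsilon_g^3}{\sigma_k}}+\frac{144\mu^3}{\sigma_k^2}=\mathcal O\big(a^2(\sigma_k^{-1/2}+\sigma_k^{-2})\big).$$

Since $D_k=\Omega(a^2)$, it follows that $\bar\sigma=\mathcal O(1)$. By (14), there are $\mathcal O(b^{-3})$ successes on $\mathcal S_H$.

Consider a successful step of length $t\le1$ that ends in $\mathcal S_{\nabla f}$. Since $\nabla p_k(s_k)=g_k+B_ks_k+\sigma_kts_k$, condition (12) gives first $\|g_k\|=\mathcal O(t)$ and then $\|g_k+B_ks_k\|=\mathcal O(t^2)$. By Taylor's theorem,

$$\epsilon_{\nabla f}<\|\nabla f(x_{k+1})\|\le\epsilon_g+\epsilon_Bt+\mathcal O(t^2).$$

As $\epsilon_B\le\sqrt a$, we obtain $t=\Omega(\sqrt a)$, which also holds if $t>1$. So every success ending in $\mathcal S_{\nabla f}$ has $D_k\ge\sigma_{\min}t^3/6=\Omega(a^{3/2})$, and there are $\mathcal O(a^{-3/2})$ of them. The number of successes starting in $\mathcal S_{\nabla f}$ is at most one more. ∎

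## Appendix B. Proof of Lemmas

**Proof of Lemma 1.** (a) By (3) and (4), a success gives $f(x_k)-f(x_{k+1})\ge\hat\rho_kD_k\ge\eta D_k$. Sum over $k$.

(b) Drop the index $k$. By (3),

$$\theta D+R(t)\le(1-\hat\rho)D+R(t)=h(x+s)-m(s)+2\epsilon_ht^2 .$$

Writing $h=f+e$,

$$\begin{aligned}h(x+s)-m(s)={}&\big[f(x+s)-f(x)-\langle\nabla f(x),s\rangle-\tfrac12\langle s,Bs\rangle\big]\\&+\big[e(x+s)-e(x)-\langle g-\nabla f(x),s\rangle\big].\end{aligned}$$

By Taylor's theorem and (4), the first bracket is at most $\frac12v_0\epsilon_Bt^2+\frac16L_Ht^3$. On $\mathcal S_{\nabla f}$, the second is at most $2\epsilon_ht^2+\epsilon_gt$ by (4). On $\mathcal S_H$ we have $g-\nabla f(x)=\nabla e(x)$, so it is at most $2v_0\epsilon_Bt^2$ by (6). Since $\epsilon_h\le v_0\epsilon_B$, this proves (8).

Now apply (7) at the length of the step itself, $\tau=t$. The left side of (8) is then at least $\theta q(t)+\eta R(t)$. By (5), $\epsilon_g\le\theta a/4$ and $\mu\le\frac9{20}\theta v_0b\le\frac12$. Dividing by $t$ gives (9), and dividing by $t^2$ gives (10). ∎

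**Proof of Lemma 2.** Write $t=\|s_k\|$.

(a) Here $\|g_k\|\ge a$ and $\|B_k\|\le\kappa_H$. So the point $-\tau g_k/\|g_k\|$ decreases $p_k$ by at least $q_k(\tau)-R_k(\tau)$.

(b) By (4), $\langle s_k,B_ks_k\rangle\le-v_0bt^2$. For STR this gives $D_k\ge\frac12v_0b\Delta_k^2$. For SARC, (11) gives $\sigma_kt\ge v_0b$, so $D_k\ge\sigma_kt^3/6\ge(v_0b)^3/(6\sigma_k^2)$. In each case the bound equals $\max_\tau(q_k(\tau)-R_k(\tau))$.

(c) Both steps point along $-g_k$, and their length maximizes $\|g_k\|\tau-\frac12\beta\tau^2-\frac13\sigma_k\tau^3$. Here $\beta=\|B_k\|$ for the explicit step and $\beta=\langle g_k,B_kg_k\rangle/\|g_k\|^2$ for the Cauchy point. In both cases $D_k$ is at least this maximum, which gives (7). Since $\|g_k\|=\beta t+\sigma_kt^2$, the maximum equals $\frac12\|g_k\|t+\frac16\sigma_kt^3\ge\frac12at$.

For a global minimizer, use (a) on $\mathcal S_{\nabla f}$. On $\mathcal S_H$, compare it with $\tau u$, where $u$ is a unit eigenvector for $\lambda_{\min}(\nabla^2f(x_k))$ with $\langle g_k,u\rangle\le0$. ∎

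**Proof of Lemma 3.** The numbers $f_i(x_k+s_k)-f_i(x_k)-\langle\nabla f_i(x_k),s_k\rangle$ lie in an interval of length $w=\kappa_H\|s_k\|^2$. The left side of (6) is their sample mean minus their mean. By Hoeffding's inequality [15], for $m$ draws with or without replacement, this difference exceeds $u$ with probability at most $\exp(-2mu^2/w^2)$. Take $u=2v_0\epsilon_B\|s_k\|^2$. ∎

## Appendix C. Proof of Propositions

**Proof of Proposition 1.** Take $f(x)=\cos x$, $x_0=0$, $\eta=r_1=\epsilon_H=\frac12$ and $\Delta_0=\epsilon_g$. For $0\le k<N$, put $\Delta_k=2^{-k}\Delta_0$ and

$$e_k(x)=-\frac{\Delta_k^2}{\pi}\sin\frac{\pi x}{\Delta_k}.$$

Then $|e_k'|\le\epsilon_g$ and $|e_k''|\le\pi$. Let the sum (1) consist of $m$ copies of each function $f\pm e_k$, where $m$ is the prescribed sample size. All constants, including $H_1=1$ and $H_2=\pi$, are independent of $N$.

At iteration $k$, let every sample consist of the copies of $f+e_k$. Then $g_k=-\Delta_k$ and $B_k=-1$, so the exact step is $s_k=\Delta_k$. Since $e_k(0)=e_k(\Delta_k)=0$, condition (4) holds. But

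$$\hat\rho_k\le\frac{1-\cos\Delta_k}{3\Delta_k^2/2}\le\frac13 .$$

The method therefore stays at the non-optimal point $0$ for $N$ iterations, and $N$ is arbitrary. ∎

**Proof of Proposition 2.** We use [4, Part I, Theorem 3.1]: a step $s$ minimizes the cubic model globally if and only if $(B+\sigma\|s\|I)s=-g$ and $B+\sigma\|s\|I\succeq0$. Such a step satisfies (11) and (12).

*Parameters.* Take $\eta=r_1=\frac12$, $r_2=2$, $v_0=\sigma_0=\sigma_{\min}=1$, and $\lambda=2^{-N}$ with $N$ large.

- For (a), put $\xi^2=\lambda^3/(8+8\lambda)$ and $\ell=(\lambda^2/4-\xi^2)^{1/2}$.
- For (b), put $\xi=K\lambda^2$, $\ell=\lambda$ and $\epsilon_h=\epsilon_B=\lambda^3$, where $K$ is a large absolute constant.

Set $\epsilon_{\nabla f}=\xi/2$ and $\epsilon_H=\lambda/2$. Then $a\asymp\epsilon_g\asymp\xi$, $b\asymp\lambda$ and $\epsilon_h\le\lambda/144$.

*The function.* Let $y_0=0$. For $0\le j\le N$, let $y_{j+1}=y_j+t_j$, where $t_j>0$ solves $2^{N-j}t_j^2=\lambda(y_j+t_j)$. Induction gives

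$$2^{N-j}y_j\le2\lambda,\qquad \lambda\le2^{N-j}t_j\le2\lambda .$$

Put $P=y_{N+1}+\ell$, and let $\phi(y)=-\lambda y^2/2$ on $[0,y_N]$. Extend $\phi$ as a $C^2$ function by a quintic on each of $[y_N,y_{N+1}]$ and $[y_{N+1},P]$. Each quintic drops by $7\lambda^3$ and ends with $\phi'=0$ and $\phi''=-\lambda$.

Repeat this shape for $\lambda^{-3}$ periods by $\phi(y+P)=\phi(y)+\phi(P)$, and join both ends to constants in the same way. After rescaling $y$ by $\lambda$ and $\phi$ by $\lambda^3$, the interpolation data are bounded and the interval lengths lie in $[\frac14,2]$. Hence $|\phi|\le C$ and $|\phi^{(i)}|\le C\lambda^{3-i}$ for $i=1,2,3$ on each piece, with $C$ absolute.

Fix smooth compactly supported functions $\psi,\omega$ with $\psi(z)=z^2/2$ and $\omega(z)=z$ on $[-1,1]$. Define

$$f(z,y)=\psi(z)+\phi(y)-\xi\lambda\,\omega(z/\lambda)\chi(y).$$

In (a), $\chi=0$. In (b), $\chi$ starts at $0$ and switches smoothly and monotonically between $0$ and $1$ on the last interval of each period, with $\chi^{(i)}=\mathcal O(\lambda^{-i})$. In both cases $f$, its first two derivatives and $L_H$ are bounded uniformly in $N$.

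*One period.* All iterates and trial points below have $z\in\{0,\xi\}$, where $|f-\phi|\le\xi^2/2$. At every iterate we use $h=f$ and $B=\nabla^2f=\operatorname{diag}(1,-\lambda)$. Start at $(\xi,0)\in\mathcal S_{\nabla f}$ with $\sigma=1$.

At this point, consider $s=(-\xi,v)$ with $\sigma\|s\|\ge\lambda$, and set $g=-(B+\sigma\|s\|I)s$. Then $s$ is a global minimizer and $\|g-\nabla f\|\le\sigma\|s\|^2$. Also $\|g\|\ge\xi>\epsilon_{\nabla f}+\epsilon_g$, so the sample need not be shared.

1. For $\sigma=1,2,\dots,2^N$, choose $v>0$ with $\sigma\|s\|^2=\epsilon_g$. Then $\xi<\sqrt{\lambda\epsilon_g}\le\|s\|\le\sqrt{\epsilon_g}$ and $\sigma\|s\|\ge\sqrt{\epsilon_g}\ge\lambda$. Since $D\ge\epsilon_g\|s\|/6$,
$$\hat\rho\le\frac{6(\xi^2+C\lambda\|s\|^2)}{\epsilon_g\|s\|}\le C'\big(\sqrt{\xi/\lambda}+\lambda/\sqrt\xi\big)$$
with $C'$ absolute. This is below $\frac12$ once $K$, and then $N$, are large. All $N+1$ steps are rejected.

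2. For $\sigma=2^{N+1}$, choose $v=0$. Then $\sigma\xi\ge\lambda$ and $\sigma\xi^2\le\epsilon_g$. The ratio is $(\frac12-2\epsilon_h)/(\frac12+\frac23\sigma\xi)$, which tends to $1$. The method moves to $(0,0)$ with $\sigma=2^N$.

3. Use exact gradients for the rest of the period. For $0\le j\le N$, the point $(0,y_j)$ lies in $\mathcal S_H$, because $\lambda y_j\le2\lambda^2\le\xi/2$. There $\sigma=2^{N-j}$, and $(0,t_j)$ is a global minimizer. For $j<N$ the quadratic model is exact and $\sigma t_j/3\ge2\epsilon_h$, so $\hat\rho\ge1$. For $j=N$ we have $D\le6\lambda^3$, and the drop of $\phi$ again gives $\hat\rho\ge1$.

4. At $(0,y_{N+1})$ the gradient vanishes and $\sigma=1$. In (b), take the global minimizer $(0,\lambda)$. In (a), take $s=(\xi,\ell)$. It has $\|s\|=\epsilon_H$ and $\langle s,Bs\rangle=-\|s\|^3$, so Lemma 2(b) applies. In both cases $D\le\lambda^3$, and the drop of $\phi$ gives $\hat\rho\ge1$.

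The method is now at the start of the next period with $\sigma=1$. In (b) the roles of $z=0$ and $z=\xi$ alternate between periods, and the same estimates apply. No iterate is optimal, so the run lasts at least $(2N+4)\lambda^{-3}$ iterations. This gives both lower bounds.

Finally, let (1) contain $m$ copies of $f$, and $m$ copies of each function $f\pm\sin\langle w_k,\cdot-x_k\rangle$, where $w_k=g_k-\nabla f(x_k)$. Samples of size $m$ then produce exactly the $h$, $g_k$ and $B_k$ used above. ∎
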